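\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide,bm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\begin{frontmatter}

\title{The Optimal Error Growth of Hierarchical Tensor Sketching\\
on Nonsingular Latent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical tensor sketching estimates a $d$-dimensional density from $N$ samples with an error bound of the form $c^{\log_2 d}/\sqrt N$. We determine the best base $c$ that sketches chosen independently of the data can achieve on nonsingular latent tree densities. These have uniform hidden marginals and transition matrices with singular values at least $\gamma$, where $0<\gamma<1/2$. For the $\ell^1$ error as $N\to\infty$, an averaged form of the algorithm attains $c=(2\gamma^2)^{-3/2}$ at every fixed rank, using $O(d^3)$ moments. At rank $96$ and alphabet size $192$ we prove a lower bound that matches up to a constant factor. It holds for every estimator that is differentiable in the moments and exact on exact moments, even if it uses $\exp(d^{\alpha})$ arbitrary sketch functions, where $\alpha=\alpha(\gamma)>0$.
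\end{abstract}

\begin{keyword}
Hierarchical Tensor Decomposition, Density Estimation, Sketching, Lower Bound, Kesten--Stigum Threshold
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $p$ be a probability density on $[n]^d$, with $d=2^L$, and let $\bm y^1,\dots,\bm y^N$ be independent samples from it. Peng, Chen, Stoudenmire and Khoo \cite{hts} estimate $p$ by a hierarchical tensor-network whose cores solve small linear systems. The coefficients of these systems are sample averages of sketch functions that are fixed in advance. The data therefore enter only through a vector
\begin{equation}\label{eq:moments}
\hat\mu=\frac1N\sum_{k=1}^N\Phi(\bm y^k),\qquad \Phi:[n]^d\to\R^M .
\end{equation}
Their main theorem bounds the estimation error by $c^{\log_2d}/\sqrt N$, up to a prefactor. Both $c$ and the prefactor involve the conditioning of the sketched matrices.

The factor $c^{\log_2 d}$ is a polynomial in $d$ whose degree grows as the conditioning worsens. It could be an artifact of the proof, of the linear systems, or of the cluster basis used for sketching. We show that a factor of this form is forced by \eqref{eq:moments} itself, and we find its base for a natural class of densities. The class consists of the nonsingular latent tree models, on which the simplest, one-variable sketches already satisfy the assumptions of \cite{hts}.

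We measure error in the $\ell^1$ norm, and the lower bound also holds for the relative Frobenius error used in the experiments of \cite{hts}. The absolute Frobenius error cannot show any growth with $d$, since the empirical distribution $\hat p$ always satisfies $\E\|\hat p-p\|_F^2\le 1/N$.

\subsection{Prior work}

Sketching estimators have been developed for tensor trains \cite{ttsketch}, tree tensor networks \cite{ttns} and hierarchical tensors \cite{hts,wavelet}. The error analyses in this line of work give upper bounds in terms of the chosen sketches, whose design remains problem-specific \cite{ntt}. We know of no earlier lower bound on the growth factor that covers all choices of sketches.

Nonsingular latent tree models are determined by their three-leaf marginals \cite{chang}. Mossel and Roch \cite{mosselroch} learn them in polynomial time, with a degree that depends on the conditioning. With one-variable sketches, the algorithm of \cite{hts} is essentially the spectral estimator of \cite{hkz,psx}. Our upper bound combines it with the classical device of averaging over leaves, which produces the Kesten--Stigum quantity $2\gamma^2$ \cite{ks,jansonmossel}. Polynomial sample lower bounds below the Kesten--Stigum threshold are known for recovering the tree \cite{mrs}. They compare models whose leaf densities are close, so they do not obstruct density estimation.

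The closest results concern recovery of the root state. Mossel \cite{beating} used secret sharing to make the root recoverable below the threshold, and later separated count-based from deep learning algorithms in that regime \cite{deep}. Koehler and Mossel \cite{km} and Huang and Mossel \cite{hm} proved lower bounds for low-degree polynomials of the leaves. Our construction borrows the secret-sharing idea. A degree bound is not enough here, because a sketch function may have any degree.

To handle arbitrary functions, we use the familiar fact that a low-dimensional space cannot approximate many orthonormal functions, as in lower bounds for linear learning \cite{kms}. That argument needs a fixed input distribution, whereas our distribution changes with the target. Much of the proof is spent on removing this obstacle. The final step is the efficiency bound for the generalized method of moments \cite{hansen}.

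\subsection{Contributions}

Consider latent tree densities with uniform hidden marginals whose transition matrices have singular values at least $\gamma\in(0,1/2)$. Put $c_*=(2\gamma^2)^{-3/2}$.
\begin{enumerate}
\item We construct such densities, of rank $96$ on an alphabet of size $192$, that defeat every fixed collection of $\exp(d^{\alpha})$ sketch functions. Any differentiable estimator that is exact on exact moments has worst-case error $\Omega(c_*^{\log_2d}/\sqrt N)$ as $N\to\infty$. No condition is placed on the degree, magnitude or structure of the sketch functions. A version for finite $N$ applies to every guarantee that rests only on the accuracy of the moments.
\item We show that averaging the algorithm of \cite{hts} over one-variable sketches gives asymptotic $\ell^1$ error $O(c_*^{\log_2d}/\sqrt N)$ for every fixed rank and alphabet size. The lower bound is therefore sharp up to a constant factor.
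\end{enumerate}
For example, at $\gamma=1/4$ the optimal asymptotic error of sketching has order $\sqrt{d^{9}/N}$. An unrestricted estimator reaches constant accuracy on the same class with $O(d\log d)$ samples (Remark~\ref{rem:unrestricted}).

\subsection{Organization}

Section~\ref{sec:setting} defines the densities and estimators and gives the algorithm. Section~\ref{sec:hard} constructs the hard densities. Section~\ref{sec:error} states the main theorem and derives it from three lemmas, which are proved in the appendices. Section~\ref{sec:conclusion} concludes.

\subsection{Notations}

We use the complete binary tree with levels $0,\dots,L$ and leaves $[d]=\{1,\dots,d\}$. A node at level $l$ has height $L-l$. Throughout,
\[
0<\gamma<\tfrac12,\qquad \kappa=\sqrt2\,\gamma,\qquad\text{so that } c_*^{\log_2d}=\kappa^{-3L}.
\]
From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\gamma$, the rank $r$ and the alphabet size $n$.

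We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the entrywise $\ell^1$ and $\ell^2$ norms. For a matrix $A$, $\sigma_r(A)$ is the $r$-th singular value, $A^\dagger$ is the pseudo-inverse, and $\cP_r(A)$ is the best rank-$r$ approximation. For a signed measure $f$ and a measure $\nu$ on a finite set, $\|f\|_\nu^2=\sum_x f(x)^2/\nu(x)$, with $0/0=0$. The symbol $\avg$ denotes a uniform average.

\section{Density estimation via fixed sketches}\label{sec:setting}

\subsection{Densities and estimators}

\begin{definition}
Give each node $v$ a hidden state $h_v\in[r]$. The root state is uniform. Every other $h_v$ is drawn from its parent's state through a doubly stochastic matrix $K_v$. At each leaf $i$, the variable $x_i\in[n]$ is drawn from $h_i$ through an $r\times n$ stochastic matrix $O_i$. All transitions use independent randomness. The class $\cH=\cH_L(r,n,\gamma)$ consists of the laws of $(x_1,\dots,x_d)$ obtained when $\sigma_r(K_v)\ge\gamma$ and $\sigma_r(O_i)\ge\gamma$ for all $v$ and $i$.
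\end{definition}

For $p\in\cH$ and a non-root node $v$, the unfolding matrix that separates the variables below $v$ from the others has rank exactly $r$.

\begin{definition}
A \emph{sketching estimator of size $M$} consists of maps $\Phi:[n]^d\to\R^M$ and $\Psi:\R^M\to\R^{[n]^d}$. Its output is $\tilde p=\Psi(\hat\mu)$. Let $\mu(p)$ and $\Sigma(p)$ be the mean and covariance of $\Phi$ under $p$. The estimator is \emph{regular at $p\in\cH$} if $\Psi$ is differentiable at $\mu(p)$ and $\Psi(\mu(p'))=p'$ for all $p'\in\cH$ near $p$.
\end{definition}

Some restriction on $\Psi$ is needed, because one real moment can encode the whole sample. If the estimator is regular at $p$, the delta method gives
\begin{equation}\label{eq:delta}
\sqrt N(\tilde p-p)\ \Rightarrow\ Z_p:=D\Psi(\mu(p))\,\mathcal N(0,\Sigma(p))\qquad(N\to\infty).
\end{equation}
We call $\cE(p)=\E\|Z_p\|_1$ the \emph{error constant} at $p$.

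The algorithm of \cite{hts} fits this definition. For each non-root node $v$, it takes a vector $S_v$ of functions of the variables below $v$ and a vector $T_v$ of functions of the other variables. It estimates
\[
A_v=\E[S_v\otimes T_v],\qquad
B_v=\begin{cases}
\E[S_{u}\otimes S_{u'}\otimes T_v], & v\text{ has children }u,u',\\
\E[e_{x_v}\otimes T_v], & v\text{ is a leaf},
\end{cases}
\]
where $T_v=1$ at the root and $e_x$ is a coordinate vector. With trimming rank $r$, its output is the tensor-network with $\hat B_v$ at each node $v$ and $\cP_r(\hat A_v)^\dagger$ on the edge above $v$.

For $p\in\cH$, the range assumption of \cite{hts} says that every $A_v$ has rank $r$. Under it, exact moments give the output $p$ \cite[Theorem~3 and Proposition~4]{hts}. The assumption persists for nearby $p'\in\cH$, and $A\mapsto\cP_r(A)^\dagger$ is smooth near a matrix of rank $r$. Hence the algorithm, with any sketch functions, is regular at every $p\in\cH$ at which its range assumption holds.

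\subsection{Algorithm and complexity}

For $\bm b\in\{0,1\}^L$, let $\mathrm{leaf}(v,\bm b)$ be the leaf reached from $v$ by reading the initial bits of $\bm b$ as left and right turns.

\begin{algorithm}[h]
\caption{Averaged hierarchical tensor sketching.}\label{alg:avg}
\begin{algorithmic}[1]
\For{each triple $\bm b_0,\bm b_1,\bm b_2\in\{0,1\}^L$}
\State Set $i(v)=\mathrm{leaf}(v,\bm b_0)$ for left children $v$, and $i(v)=\mathrm{leaf}(v,\bm b_1)$ for right children.
\State Set $o(v)=\mathrm{leaf}(v',\bm b_2)$, where $v'$ is the sibling of $v$.
\State Run the algorithm of \cite{hts} with $S_v=e_{x_{i(v)}}$, $T_v=e_{x_{o(v)}}$ and rank $r$.
\EndFor
\State \textbf{Return} the average of the $d^3$ tensor-networks.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:avg} uses only the three-variable marginals of the sample, so its size is at most $n^3d^3$. For fixed $r$ and $n$ it takes $O(Nd^3+d^4)$ operations.

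\section{Construction of the hard densities}\label{sec:hard}

\subsection{Main idea}

We place a real parameter $t$ near the root, in such a way that it can be detected only by combining information from three subtrees. Within each subtree, this information reaches the leaves in two forms. The first is an ordinary noisy broadcast, which retains a correlation of order $\kappa^L$. The second is an exact parity of many leaves.

The parity keeps the densities for different $t$ far apart. However, once the symbols of each variable are randomly renamed, a fixed sketch is unlikely to correlate with it. The sketch is left with the product of three broadcasts, which has order $\kappa^{3L}$.

Let $L\ge22$, $r=96$ and $n=192$. Hidden states are elements
\[
h=(\theta,a_1,a_2,a_3,a_4,b)\in\G:=\mathbb Z_3\times\F_2^5 .
\]
A \emph{Potts edge} copies the state with probability $\gamma$ and otherwise redraws it uniformly. Its singular values are $1$ and $\gamma$.

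\subsection{The top four levels}

Put $\chi(h)=(-1)^{a_1+a_2+a_3+a_4}$ and
\[
W_0(h,h')=\tfrac34\,\bm 1[h=h']+\tfrac1{4r}\Big(1+\tfrac12\sin(2\pi\theta/3)\,\chi(h')\Big),
\]
where $\theta$ is the first coordinate of $h$. This matrix is doubly stochastic, has positive entries, and satisfies $\sigma_r(W_0)\ge\frac34-\frac18>\gamma$.

Let $U_t$ be the operator on functions on $\G$ that acts only on the variable $\theta$ and multiplies $e^{2\pi\mathrm ik\theta/3}$ by $e^{\mathrm ikt}$ for $k\in\{-1,0,1\}$. It is real orthogonal and fixes constants. So there is an absolute constant $t_0\in(0,\frac12]$ such that, for $|t|\le t_0$, the matrix $W_t=U_tW_0$ is doubly stochastic with the same singular values as $W_0$.

Edges into levels $1$ and $3$ carry the identity. Edges into level $2$ carry $W_t$. Edges into level $4$ are Potts edges. The $16$ subtrees rooted at level $4$ are called \emph{blocks}. For $m,m'\in[4]$, block $(m,m')$ is the $m'$-th block below the $m$-th node of level $2$.

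\subsection{The blocks}

Inside block $(m,m')$, write $a=a_{m'}$. We call $(a,b)$ the \emph{code coordinates} and the other four coordinates \emph{passive}. The block has height $\ell=L-4$. Put $k=\lfloor\ell/18\rfloor\ge1$.

The root of the block is a \emph{gate} of generation $0$. Two \emph{wires} descend from each gate of generation less than $k$. A wire is a path of $18$ edges that enters the left or the right child of the gate and afterwards always turns left. Its lower end is a gate of the next generation. Gates of generations $1,\dots,k-1$ are \emph{junctions}, and those of generation $k$ are \emph{terminals}.

The right child of an interior node of a wire is the root of a \emph{side tree}. All edges of a side tree, including the one that attaches it to the wire, are Potts edges. Edges below a terminal carry the identity.

On a wire edge from $v$ to its child $u$, set
\begin{equation}\label{eq:wire}
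h_u=\Lambda_uh_v+\zeta_u .
\end{equation}
With probability $\gamma$ the edge is \emph{open} and $\zeta_u=0$. Otherwise it is \emph{closed} and $\zeta_u$ is uniform on the subgroup $\{a=0\}$. The automorphism $\Lambda_u$ is the identity except on the first edge of a wire. There it fixes the passive coordinates and acts by
\[
(a,b)\mapsto(b,a)\ \text{ on a left wire},\qquad (a,b)\mapsto(a+b,b)\ \text{ on a right wire}.
\]
The transition \eqref{eq:wire} has singular values $1$ and $\gamma$. The values of $a$ on the two wires leaving a gate add up to its value at the gate. Consequently,
\begin{equation}\label{eq:parity}
a(\text{block root})=\sum_{\text{terminals }v}a(v).
\end{equation}

\subsection{The observed variables}

At each leaf put $z_i=(h_i,\iota_i)\in\G\times\F_2$, where $\iota_i$ is a fresh uniform bit. A \emph{relabeling} is a tuple $\tau=(\tau_1,\dots,\tau_d)$ of bijections $\G\times\F_2\to[n]$. Set $x_i=\tau_i(z_i)$. Then $O_iO_i^T=\frac12I$, so $\sigma_r(O_i)>\gamma$.

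We write $p_t$ for the law of $z$ and $p_{t,\tau}$ for the law of $x$. Thus $p_{t,\tau}\in\cH_L(96,192,\gamma)$ for every $\tau$ and every $|t|\le t_0$, and it depends smoothly on $t$.

\section{Analysis of estimation error}\label{sec:error}

Put $\alpha=1/(108\log_2(1/\gamma))$.

\begin{theorem}\label{thm:main}
Let $0<\gamma<1/2$ and $c_*=(2\gamma^2)^{-3/2}$.

\smallskip\noindent
{\rm(a)} For all $n\ge r\ge2$ and $L\ge2$, Algorithm~\ref{alg:avg} is regular at every $p\in\cH_L(r,n,\gamma)$, and
\[
\cE(p)\le C\,c_*^{\log_2d}.
\]

\noindent
Now let $r=96$, $n=192$ and $L\ge22$. Let $\Phi:[n]^d\to\R^M$ be any map with $M\le n^3d^3\exp(d^\alpha)$, and let $\|\cdot\|$ be either $\|\cdot\|_1$ or $\|\cdot\|_F$.

\smallskip\noindent
{\rm(b)} There is $p\in\cH$ such that every estimator $(\Phi,\Psi)$ that is regular at $p$ satisfies
\[
\cE(p)\ge c\,c_*^{\log_2d}
\]
and, for every $0<\delta<1$,
\[
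\limsup_{N\to\infty}\ \PP\left[\frac{\|\tilde p-p\|}{\|p\|}\le c\,\delta\,\frac{c_*^{\log_2d}}{\sqrt N}\right]\le\delta .
\]

\noindent
{\rm(c)} Let $N\ge1$ and let $\Psi$ be arbitrary. Suppose that $\|\Psi(\mu')-p\|\le\epsilon\|p\|$ for every $p\in\cH$ and every $\mu'$ within one standard error of $\mu(p)$, in the sense that
\begin{equation}\label{eq:stderr}
|\lambda^T(\mu'-\mu(p))|\le\sqrt{\lambda^T\Sigma(p)\lambda/N}\qquad\text{for all }\lambda\in\R^M .
\end{equation}
Then $\epsilon\ge c\min\{1,\,c_*^{\log_2d}/\sqrt N\}$.
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:upper}. For (b) and (c), apply Lemma~\ref{lem:key} to the span of the coordinates of $\Phi$. It gives a relabeling $\tau$ such that, with $p=p_{0,\tau}$, $\mu_t=\mu(p_{t,\tau})$ and $\beta=C\kappa^{3L}$,
\begin{equation}\label{eq:close}
|\lambda^T(\mu_t-\mu_0)|\le\beta|t|\sqrt{\lambda^T\Sigma(p)\lambda}\qquad(\lambda\in\R^M,\ |t|\le t_0).
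\end{equation}
Relabeling preserves both norms, so Lemma~\ref{lem:separation} gives
\begin{equation}\label{eq:far}
\|p_{t,\tau}-p\|\ge c|t|\,\|p\|,\qquad \|p_{t,\tau}\|\le C\|p\|.
\end{equation}

For (b), let $\dot\mu$ and $\dot p$ be the derivatives of $\mu_t$ and $p_{t,\tau}$ at $t=0$. By \eqref{eq:close}, the matrix $\Sigma(p)-\beta^{-2}\dot\mu\dot\mu^T$ is positive semidefinite. Differentiating $\Psi(\mu_t)=p_{t,\tau}$ gives $D\Psi(\mu_0)\dot\mu=\dot p$. Hence $Z_p$ has the law of
\[
\beta^{-1}G\,\dot p+Z',
\]
where $G$ is a standard normal variable independent of $Z'$.

Given $Z'$, the values of $G$ for which this vector has norm at most $\delta\|\dot p\|/\beta$ lie in an interval of length $2\delta$. Therefore $\PP[\|Z_p\|\le\delta\|\dot p\|/\beta]\le\delta$. Also $\|\dot p\|\ge c\|p\|$ by \eqref{eq:far}. Taking $\delta=1/2$ bounds $\cE(p)$ from below. The statement about $\tilde p$ follows from \eqref{eq:delta} and the portmanteau theorem.

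For (c), take $t=\min\{t_0,1/(\beta\sqrt N)\}$. The vector $\mu'=\mu_t$ satisfies \eqref{eq:stderr} both for $p$ and for $p_{t,\tau}$. Thus $\|p_{t,\tau}-p\|\le\epsilon(\|p\|+\|p_{t,\tau}\|)$, and \eqref{eq:far} gives $\epsilon\ge ct$.
\end{proof}

Part (b) concerns actual sampling noise. Applied to the algorithm of \cite{hts}, with any sketches of the allowed size, it gives a density at which either the range assumption fails or the error has order at least $c_*^{\log_2d}/\sqrt N$. Part (c) is in the spirit of statistical query bounds \cite{kearns}. It allows biased and non-smooth estimators, and it limits any analysis that first bounds the moment errors and then argues deterministically.

\begin{remark}
Lemma~\ref{lem:key} holds for nine tenths of all relabelings. If $\Phi$ is random and independent of the data, Fubini's theorem therefore gives one density for which (b) holds with probability at least $9/10$ over $\Phi$. This covers the randomized cluster bases of \cite{hts}.
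\end{remark}

\begin{remark}\label{rem:single}
The base in \cite[Theorem~6]{hts} depends on the sketches, and through them on $d$. We do not claim that their inequality is tight in terms of its own constants. In Lemma~\ref{lem:upper} the errors of different cores only add, and the growth comes from how weakly the sketches see the top cores. That lemma also shows that a single run, with $O(d)$ moments, has $\cE(p)\le C\gamma^{-3L}=Cd^{3/2}c_*^{\log_2d}$.
\end{remark}

\begin{remark}\label{rem:unrestricted}
Changing every row of one transition matrix by at most $\epsilon$ in $\ell^1$ changes $p$ by at most $\epsilon$ in $\ell^1$. So $\cH$ has an $\epsilon$-net of cardinality $\exp(O(d\log(d/\epsilon)))$. The minimum distance estimator of Yatracos \cite{yatracos} then reaches $\ell^1$ error $\epsilon$ with $O(d\log(d/\epsilon)/\epsilon^2)$ samples; compare \cite{cddk}. The loss in Theorem~\ref{thm:main} is thus caused by sketching.
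\end{remark}

\section{Conclusion}\label{sec:conclusion}

On the class $\cH_L(96,192,\gamma)$ with $\gamma<1/2$, the best worst-case error constant of a regular sketching estimator has order $(2\gamma^2)^{-(3/2)\log_2d}$. This holds for every size between $n^3d^3$ and $n^3d^3\exp(d^\alpha)$. In this range, no design of sketch functions improves on three-variable marginals by more than a constant factor.

We have not optimized the rank or the exponent $\alpha$. Our results do not cover $\gamma\ge1/2$ or sketches chosen from the data. We also leave open how much of the factor $d^{3/2}$ in Remark~\ref{rem:single} is necessary with only $O(d)$ moments.

\appendix

\section{Preliminaries of Theorem~\ref{thm:main}}

We need one estimate for side trees. It expresses the usual decay at the Kesten--Stigum rate (compare \cite{jansonmossel}). We include a proof because the rate is needed up to a constant factor.

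\begin{lemma}\label{lem:potts}
Consider a side tree whose root has height $j$. Let $\nu_h$ be the law of its leaf states, given that the wire node above it has state $h$. Let $\nu_{\min}=\min_h\nu_h$ pointwise. Then, for all $h$,
\[
\|\nu_h-\nu_{\min}\|_1\le\|\nu_h-\nu_{\min}\|_{\nu_{\min}}\le C\kappa^j .
\]
\end{lemma}

\begin{proof}
Let $P_j(h)$ be the law of the leaves of a Potts tree of height $j$ with root state $h$, and let $\bar P_j=\avg_hP_j(h)$. Then $\nu_h=\gamma P_j(h)+(1-\gamma)\bar P_j$ and $P_{j+1}(h)=\nu_h\otimes\nu_h$. By symmetry, $\epsilon_j=\|P_j(h)-\bar P_j\|_{\bar P_j}^2$ does not depend on $h$.

The leaves are independent of the root unless every edge on some root-to-leaf path copies. This event has probability at most $(2\gamma)^j$, so $\|P_j(h)-\bar P_j\|_1\le2(2\gamma)^j$. Since $|P_j(h)-\bar P_j|\le r\bar P_j$, we get $\epsilon_j\le2r(2\gamma)^j$. In particular $\sum_j\epsilon_j\le C$.

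Let $(f_h)_h$ be the vector $(\nu_h/\bar P_j)_h$ evaluated at a sample from $\bar P_j$, and let $f'$ be an independent copy. We have $\avg_hf_h=1$, $\E f_h=1$ and $\E(f_h-1)^2=\gamma^2\epsilon_j$. Put $Z=\avg_hf_hf'_h$ and $U=\avg_h(f_hf'_h)^2$. Then
\[
1+\epsilon_{j+1}=\E\frac UZ=\E U-\E[U(Z-1)]+\E\Big[\frac UZ(Z-1)^2\Big].
\]
Here $\E U=(1+\gamma^2\epsilon_j)^2$. Since $Z-1=\avg_h(f_h-1)(f'_h-1)$, independence gives
\[
\E[U(Z-1)]=\avg_{h,h'}\big(\E[f_h^2(f_{h'}-1)]\big)^2\ge0 .
\]
Cauchy--Schwarz gives $\E(Z-1)^2\le\gamma^4\epsilon_j^2$, and $U/Z\le r^2$ because $f_h\le r$. Hence $\epsilon_{j+1}\le\kappa^2\epsilon_j(1+C\epsilon_j)$. By summability, $\epsilon_j\le C\kappa^{2j}$.

Finally, $\nu_{\min}\ge\bar P_j/2$ and $0\le\nu_h-\nu_{\min}\le2\sum_{h'}|\nu_{h'}-\bar P_j|$. This gives the second inequality. The first is Cauchy--Schwarz.
\end{proof}

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}

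We first find the characters of the block roots that depend on $t$, and show that the densities $p_t$ are well separated. We then prove one lemma for the passive coordinates of a block and one for its code coordinates. Lemma~\ref{lem:key} combines them.

Let $\bm h\in\G^{16}$ list the states of the block roots, and let $g_t$ be its density with respect to the uniform law. Let $\Q$ be the law of the process in which $\bm h$ is uniform, so that the blocks are independent. Let $q$ be the law of $z$ under $\Q$. The Potts edges into level $4$ give $2^{-16}\le g_t\le r^{16}$, and so
\begin{equation}\label{eq:compare}
2^{-16}q\le p_t\le r^{16}q .
\end{equation}

A character of $\G$ is \emph{active} if it depends on $\theta$ or equals $\chi$. A character of $\G^{16}$ has the form $\psi(\bm h)=\prod_{m,m'}\psi_{mm'}(h_{mm'})$. For such $\psi$, let $\psi_m=\prod_{m'}\psi_{mm'}$, regarded as a character of $\G$. We call $\psi$ \emph{relevant} if at least three of $\psi_1,\dots,\psi_4$ are active.

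\begin{lemma}\label{lem:separation}
For $|t|\le t_0$, the function $g_t-g_0$ is a linear combination of relevant characters, with coefficients of modulus at most $C|t|$. Moreover, in both the $\ell^1$ and the Frobenius norm,
\[
\|p_t-p_0\|\ge c|t|\,\|p_0\|,\qquad \|p_t\|\le C\|p_0\|.
\]
\end{lemma}

\begin{proof}
If $\psi$ has $j$ nontrivial factors $\psi_{mm'}$, then
\begin{equation}\label{eq:fourier}
\avg_{\bm h}g_t\psi=\gamma^j\avg_{h\in\G}\prod_{m=1}^4(U_tW_0\psi_m)(h).
\end{equation}
We have $W_0\chi=\frac34\chi+\frac18\sin(2\pi\theta/3)$, and $W_0$ maps every other character to a multiple of itself. So an inactive $\psi_m$ contributes a factor that depends on neither $\theta$ nor $t$. By orthogonality, $\avg_\theta(U_tf)(U_tf')=\avg_\theta ff'$ for any functions $f,f'$. Hence \eqref{eq:fourier} is constant in $t$ unless $\psi$ is relevant. Relevance is preserved by complex conjugation, and $g_t$ is smooth in $t$ and independent of $L$. This proves the first claim.

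Define $\psi^*$ by $\psi^*_{mm'}=(-1)^{a_{m'}}$ for $m\le3$ and $\psi^*_{4m'}=1$. By \eqref{eq:fourier},
\begin{equation}\label{eq:signal}
\avg_{\bm h}g_t\psi^*=\gamma^{12}\avg_h\Big(\tfrac34\chi+\tfrac18\sin(2\pi\theta/3+t)\Big)^3=-\frac{\gamma^{12}\sin3t}{2048}.
\end{equation}
For a function $g$ on $\G^{16}$, put $q[g](z)=\avg_{\bm h}g(\bm h)\,\Q(z\mid\bm h)$. Thus $p_t=q[g_t]$.

Every edge in a block applies an automorphism and adds independent noise. Translating $g$ therefore only permutes the entries of $q[g]$. We also have
\[
\avg_{\bm h'}\psi^*(\bm h')\,g(\cdot+\bm h')=\big(\avg g\psi^*\big)\,\psi^* .
\]
The triangle inequality now gives $\|q[g]\|\ge|\avg g\psi^*|\,\|q[\psi^*]\|$. By \eqref{eq:parity}, $\psi^*(\bm h)$ is a function of $z$, so $|q[\psi^*]|=q$ pointwise. Take $g=g_t-g_0$, and use \eqref{eq:signal} and \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:passive}
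Consider one block with uniform root state $h$ and leaves $z$. If a character $\psi$ of $\G$ depends on a passive coordinate, then
\[
\E\big|\E[\psi(h)\mid z]\big|^2\le C\kappa^{2L}.
\]
\end{lemma}

\begin{proof}
The fresh bits play no role here. Choose $\Delta\in\G$ with zero code coordinates and $\psi(\Delta)\ne1$. For a node $v$ on a wire, let $P_v(h)$ be the law of the leaf states below $v$ given $h_v=h$. Let $\bar P_v(h)$ be the average of $P_v(h')$ over all $h'$ with the same coordinate $a$ as $h$. Put
\[
D_v=\max_h\|P_v(h)-P_v(h+\Delta)\|_{\bar P_v(h)} .
\]
Both $P_v(h)$ and $P_v(h+\Delta)$ are at most $r\bar P_v(h)$, so $D_v\le2\sqrt r$.

Consider a wire edge from $v$ to $u$. Given $h_v=h$, the leaves below $u$ have law
\[
R_u(h)=\gamma P_u(\Lambda_uh)+(1-\gamma)\bar P_u(\Lambda_uh).
\]
Abbreviate $\bar P_u=\bar P_u(\Lambda_uh)$. Since $\Lambda_u\Delta=\Delta$,
\begin{equation}\label{eq:edge}
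\|R_u(h)-R_u(h+\Delta)\|_{\bar P_u}\le\gamma D_u .
\end{equation}
Both $R_u(h)$ and $R_u(h+\Delta)$ lie between $\bar P_u/2$ and $r\bar P_u$. In particular, their $\bar P_u$-norms are at most $\sqrt r$.

Suppose $v$ is a non-terminal gate with children $u,u'$. Then $P_v(h)=R_u(h)\otimes R_{u'}(h)$ and $\bar P_v(h)\ge P_v(h)/r\ge\bar P_u\otimes\bar P_{u'}/(4r)$. Changing one factor at a time and using \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:gate}
D_v\le4r\gamma\max\{D_u,D_{u'}\}.
\end{equation}

Suppose instead that $v$ is interior to a wire and has height $j+1$, with wire child $u$. Then $\Lambda_u$ is the identity, $P_v(h)=R_u(h)\otimes\nu_h$, and $\bar P_v(h)\ge\bar P_u\otimes\nu_{\min}$. Write
\[
P_v(h)-P_v(h+\Delta)=\big(R_u(h)-R_u(h+\Delta)\big)\otimes\nu_h+R_u(h+\Delta)\otimes(\nu_h-\nu_{h+\Delta}).
\]
Lemma~\ref{lem:potts} gives $\|\nu_h\|_{\nu_{\min}}\le1+C\kappa^j$ and $\|\nu_h-\nu_{h+\Delta}\|_{\nu_{\min}}\le C\kappa^j$. Hence
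\begin{equation}\label{eq:interior}
D_v\le\gamma(1+C\kappa^j)D_u+C\kappa^j .
\end{equation}

Divide each $D_v$ by $\kappa^{\mathrm{height}(v)}$. Along one wire, the multipliers in \eqref{eq:gate} and \eqref{eq:interior} then have product $4r(\gamma/\kappa)^{18}=3/4$, apart from the factors $1+C\kappa^j$. Those factors have bounded product over all $j$. The rescaled additive terms and the rescaled values at the terminals are bounded. Summing a geometric series gives $D_v\le C\kappa^{\ell}$ at the block root.

At the block root $v$,
\[
\avg_h\psi(h)\big(P_v(h)-P_v(h+\Delta)\big)=\big(1-\overline{\psi(\Delta)}\big)\avg_h\psi(h)P_v(h).
\]
Here $|1-\psi(\Delta)|\ge1$, since $\psi(\Delta)$ is a nontrivial sixth root of unity. The unconditional law $P=\avg_hP_v(h)$ is at least $\bar P_v(h)/2$ for every $h$. So $\|\avg_h\psi(h)P_v(h)\|_P^2\le2D_v^2$, which is the claim.
\end{proof}

For the code coordinates we condition on part of the noise. Decompose the law of each side tree as $\nu_h=\nu_{\min}+(\nu_h-\nu_{\min})$. The masses of the two parts do not depend on $h$. We may therefore first toss an independent coin that declares the side tree \emph{silent} or \emph{leaky}, and then draw its leaves from the first or the second part, normalized. By Lemma~\ref{lem:potts}, a side tree whose root has height $j$ is leaky with probability at most $C\kappa^j$.

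The \emph{pattern} of a block records which wire edges are open and which side trees are leaky. Its entries are independent of each other and of the root state.

Fix a pattern. A \emph{shift} assigns to each node $v$ on the wires a vector $\delta_v\in\F_2^2$ of code coordinates, subject to the following rule on each wire edge from $v$ to $u$:
\begin{itemize}
\item if the edge is open, then $\delta_u=\Lambda_u\delta_v$;
\item if it is closed, then $\delta_u$ and $\Lambda_u\delta_v$ have the same coordinate $a$.
\end{itemize}
The shift acts by adding $\delta_v$ to $h_v$. It also adds $\delta_v$ to all leaves below $v$ if $v$ is a terminal, and to all leaves of a leaky side tree attached at $v$. Its \emph{support} is the set of leaves that it changes.

Under $\Q$, given the pattern, every shift preserves the joint law of the wire states and the leaves. Indeed, the root state is uniform, and the shift changes the noise on a closed edge by an element of $\{a=0\}$. A silent side tree does not depend on the state above it. For a leaky side tree, adding a group element to all leaves turns $\nu_h-\nu_{\min}$ into the corresponding measure for the translated state.

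Put $s=\lceil\alpha L\rceil$ and $w=2^s\ge d^\alpha$. A pattern is \emph{flexible} if it admits $w$ shifts that equal $(1,0)$ at the block root and have pairwise disjoint supports. These supports are nonempty, because shifts also satisfy \eqref{eq:parity}.

\begin{lemma}\label{lem:flexible}
The pattern of a block fails to be flexible with probability at most $C\kappa^{L/2}$.
\end{lemma}

\begin{proof}
Say that a wire has \emph{capacity} $w'$ if any $w'$ values prescribed at its upper end, repetitions allowed, extend to shifts of this wire and all wires below it with pairwise disjoint supports. Every wire has capacity $1$, since we can always take $\delta_u=\Lambda_u\delta_v$.

A junction meets three wires. Call it \emph{quiet} if none of them has a leaky side tree, and \emph{good} if each of them has a closed edge. Let $v$ be a quiet junction whose two outgoing wires have capacity $w'$. Its incoming wire contributes nothing to any support, so that wire also has capacity $w'$.

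If $v$ is good as well, the incoming wire has capacity $2w'$. To see this, take $2w'$ prescribed values. Each forces the coordinate $a$ of $\delta_v$, while a closed edge lets us choose the coordinate $b$ freely. When $a=0$, set $\delta=0$ at and below $v$. Split the remaining values into two groups of size at most $w'$.
\begin{itemize}
\item For the first group, choose $\delta_v=(1,1)$. The right wire then carries $a=0$, so the shift can be set to zero from its closed edge onward. That wire has no leaky side tree, so the support lies entirely on the left.
\item For the second group, choose $\delta_v=(1,0)$. In the same way, the support lies entirely on the right.
\end{itemize}
The capacities of the outgoing wires make the supports within each group disjoint.

By induction, the pattern is flexible if every downward path along wires from the block root passes at least $s$ good junctions before it first reaches a terminal or a non-quiet junction. Otherwise there is a gate $v$, of some generation $j\in[k]$, with two properties:
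\begin{enumerate}
\item[(i)] $v$ is a terminal or is not quiet;
\item[(ii)] at least $j-s$ of the $j-1$ junctions above $v$ are not good.
\end{enumerate}

For fixed $v$, event (i) has probability at most $C\kappa^{\ell-18j}$. For a junction this follows from Lemma~\ref{lem:potts}, and for a terminal it holds because $\ell-18k<18$. The junctions above $v$ meet at most $2j$ wires, and each wire meets at most two of them. So (ii) requires at least $(j-s)/2$ of these wires to be entirely open. This has probability at most $4^j\gamma^{9(j-s)}$. The two events are independent, since (i) concerns side trees and (ii) concerns wire edges.

Let $\kappa_1=2^{1/6}\gamma^{1/2}$. Then $\kappa_1^{18}=8\gamma^9$ and $\kappa_1>\kappa$. There are $2^j$ gates of generation $j$, so the failure probability is at most
\[
C\gamma^{-9s}\sum_{j=1}^k\kappa_1^{18j}\kappa^{\ell-18j}\le C\gamma^{-9s}\kappa_1^{\ell}\le C\,2^{L/12}\kappa_1^{L}=C\kappa^{L/2}.
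\]
The last inequality uses the definition of $\alpha$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $V$ be a space of real functions on $[n]^d$ of dimension at most $n^3d^3\exp(d^\alpha)$. For at least nine tenths of all relabelings $\tau$,
\[
\big|\E_{p_{t,\tau}}\phi-\E_{p_{0,\tau}}\phi\big|\le C\kappa^{3L}|t|\sqrt{\Var_{p_{0,\tau}}\phi}\qquad\text{for all }\phi\in V\text{ and }|t|\le t_0 .
\]
\end{lemma}

\begin{proof}
Add the constants to $V$. Let $\tau$ be uniformly random and independent of everything else. Fix a relevant character $\psi$, and put
\[
\rho_\tau(\psi)=\sup\Big\{\big|\E_\Q[\phi(\tau(z))\,\psi(\bm h)]\big|:\ \phi\in V,\ \E_\Q\,\phi(\tau(z))^2\le1\Big\}.
\]
We first prove that
\begin{equation}\label{eq:rho}
\E_\tau\,\rho_\tau(\psi)\le C\kappa^{3L}+\sqrt{3^{-w}\dim V}.
\end{equation}

\emph{Step 1: the three subtrees.} Choose three indices $m$ for which $\psi_m$ is active. Each is of one of two types.
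\begin{itemize}
\item[(I)] Some $\psi_{mm'}$ depends on a passive coordinate of its block. Select one such block.
\item[(II)] Every $\psi_{mm'}$ depends only on $(a_{m'},b)$. Then $\psi_m=\chi$, so each $\psi_{mm'}$ changes sign when $a_{m'}$ is flipped. Select all four blocks.
\end{itemize}
Form $F$ from $\psi(\bm h)$ by replacing the factor of each selected block of type (I) by its conditional expectation given the leaves of that block. The blocks are independent under $\Q$, so $\E_\Q[F\mid z]=\E_\Q[\psi\mid z]$. Also $|F|\le1$.

Let $\mathcal B$ be the event that no selected block of type (II) has a flexible pattern. If there are no such blocks, $\mathcal B$ is the whole space. We bound $\E_\Q[|F|^2\bm 1_{\mathcal B}]$ block by block. An index of type (I) contributes a factor $C\kappa^{2L}$, by Lemma~\ref{lem:passive}. An index of type (II) contributes $(C\kappa^{L/2})^4$, by Lemma~\ref{lem:flexible}. Hence
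\begin{equation}\label{eq:bad}
\E_\Q[|F|^2\bm 1_{\mathcal B}]\le C\kappa^{6L}.
\end{equation}

\emph{Step 2: conditioning on an orbit.} Fix the patterns of all blocks, and suppose that $\mathcal B$ does not occur. Choose a selected block of type (II) with a flexible pattern, and choose shifts $\delta^1,\dots,\delta^w$ witnessing this. Let $I_1,\dots,I_w$ be their supports. These choices depend only on the patterns.

Let $\Gamma=(\F_2^2)^w$ act on the configurations of wire states and leaves as follows. For $\xi=(\xi_1,\dots,\xi_w)\in\Gamma$, the first bit of $\xi_j$ says whether to apply $\delta^j$. The second says whether to flip all fresh bits $\iota_i$ with $i\in I_j$. This action is free and preserves the conditional law.

Condition further on an orbit, and fix a base point in it. The configuration is now parametrized by a uniform $\xi\in\Gamma$. Each $\delta^j$ flips the coordinate $a$ at the root of the chosen block. Therefore $F$ equals a constant of modulus at most $1$ times the character
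\[
\chi_0(\xi)=(-1)^{\text{sum of the first bits of }\xi_1,\dots,\xi_w}.
\]
A leaf $i\in I_j$ has the value $z_i=\varphi_i(\xi_j)$ for an injective map $\varphi_i:\F_2^2\to\G\times\F_2$. All other leaves are constant. Let
\[
V_\tau=\{\xi\mapsto\phi(\tau(z(\xi))):\phi\in V\}\subset L^2(\Gamma),
\]
and let $\Pi_\tau$ be the orthogonal projection onto $V_\tau$.

\emph{Step 3: averaging over relabelings.} Take $\Theta=(\Theta_1,\dots,\Theta_w)\in GL_2(\F_2)^w$. For $i\in I_j$, let $\tau_i^\Theta$ be the permutation of $\G\times\F_2$ that equals $\varphi_i\Theta_j\varphi_i^{-1}$ on the image of $\varphi_i$ and fixes all other symbols. At the remaining leaves let it be the identity. Then $\tau\circ\tau^\Theta$ is again uniform, and
\[
V_{\tau\circ\tau^\Theta}=\{f\circ\Theta:f\in V_\tau\}.
\]
It follows that $\E_\tau\|\Pi_\tau(\chi_0\circ\Theta^{-1})\|^2$ does not depend on $\Theta$. As $\Theta$ varies, $\chi_0\circ\Theta^{-1}$ runs over the $3^w$ characters that are nontrivial on every factor of $\Gamma$. They are orthonormal, so their squared projections sum to at most $\dim V$. Thus, for every orbit,
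\begin{equation}\label{eq:good}
\E_\tau\|\Pi_\tau\chi_0\|^2\le3^{-w}\dim V .
\end{equation}

On the complement of $\mathcal B$, apply Cauchy--Schwarz first within each orbit and then over patterns and orbits. This gives
\[
\rho_\tau(\psi)\le\big(\E_\Q[|F|^2\bm 1_{\mathcal B}]\big)^{1/2}+\big(\E_\Q[\bm 1_{\mathcal B^c}\|\Pi_\tau\chi_0\|^2]\big)^{1/2}.
\]
Now \eqref{eq:rho} follows from \eqref{eq:bad}, \eqref{eq:good} and Jensen's inequality.

\emph{Step 4: summing over characters.} Since $w\ge d^\alpha$, we have
\[
3^{-w}\dim V\le Cd^3(e/3)^{d^\alpha}\le C\kappa^{6L}.
\]
There are at most $r^{16}$ relevant characters. By \eqref{eq:rho} and Markov's inequality, $\sum_\psi\rho_\tau(\psi)\le C\kappa^{3L}$ for at least nine tenths of all $\tau$. For such $\tau$ and any $\phi\in V$, Lemma~\ref{lem:separation} and \eqref{eq:compare} give
\[
\big|\E_{p_{t,\tau}}\phi-\E_{p_{0,\tau}}\phi\big|=\big|\E_\Q[\phi(\tau(z))\,(g_t-g_0)(\bm h)]\big|\le C\kappa^{3L}|t|\,\big(\E_{p_{0,\tau}}\phi^2\big)^{1/2}.
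\]
Apply this to $\phi-\E_{p_{0,\tau}}\phi$.
\end{proof}

\section{Proof of the upper bound in Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:upper}
Let $n\ge r\ge2$, $L\ge2$ and $p\in\cH_L(r,n,\gamma)$. Algorithm~\ref{alg:avg} is regular at $p$ and has $\cE(p)\le C\kappa^{-3L}$. Each of its runs, taken alone, has $\cE(p)\le C\gamma^{-3L}$.
\end{lemma}

\begin{proof}
For a node $v$ and any leaf $i$, let $X_{v,i}$ be the $r\times n$ transition matrix from $h_v$ to $x_i$. All hidden marginals are uniform, so the transition from a node $u$ to its parent is $K_u^T$. Hence every $X_{v,i}$ has rank $r$. Let $\xi_{v,i}\in\R^r$ be row $x_i$ of $X_{v,i}^\dagger$, written as a column. Since $X_{v,i}X_{v,i}^\dagger=I$,
\begin{equation}\label{eq:unbiased}
\E[\xi_{v,i}\mid h_v]=e_{h_v}.
\end{equation}

\emph{Step 1: exactness.} Fix a run and a non-root node $v$. Write $X=X_{v,i(v)}$, $Y=X_{v,o(v)}$ and $A=A_v$. Then
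\begin{equation}\label{eq:factor}
A=\tfrac1rX^TY,\qquad A^\dagger=r\,Y^\dagger(X^\dagger)^T .
\end{equation}
Let $P$ be the transition matrix from $h_v$ to any set of variables below $v$. Let $P'$ be the one to any set of variables not below $v$. By \eqref{eq:factor},
\[
\big(\tfrac1rP^TY\big)A^\dagger\big(\tfrac1rX^TP'\big)=\tfrac1rP^TP' .
\]
By induction, every connected piece of the exact tensor-network is the joint marginal of the variables on its open legs. In particular, the whole network equals $p$. Every $A_v$ has rank $r$, so each run is regular, and so is their average.

\emph{Step 2: the first-order error.} For every matrix $A'$, the matrix $H=\cP_r(A')^\dagger$ satisfies $HA'H=H$. Differentiate this identity at $A'=A$ in a direction $E$. Multiply by $Y$ on the left and $X^T$ on the right, and use $YA^\dagger A=Y$ and $AA^\dagger X^T=X^T$. This gives
\[
Y\dot HX^T=-YA^\dagger EA^\dagger X^T=-r^2(X^\dagger)^TEY^\dagger .
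\]

Now let $P_v$ and $P'_v$ be the transition matrices from $h_v$ to all variables below $v$ and to all other variables. By Step 1, a perturbation $E$ of $A_v$ changes the output, to first order, by
\[
r^{-2}P_v^TY\dot HX^TP'_v=-P_v^T(X^\dagger)^TEY^\dagger P'_v .
\]
Next consider a perturbation of $B_v$. By Step 1 and \eqref{eq:factor}, its leg toward a child $u$ is contracted with $X_{u,i(u)}^\dagger P_u$. Its leg toward the parent is contracted with $X_{v,o(v)}^\dagger P'_v$.

The first-order error of a run is therefore a sum with one term for each $A_v$ and each $B_v$. Up to sign, each term is obtained by applying stochastic maps to the centered sample mean of one of the following random tensors:
\begin{equation}\label{eq:terms}
\begin{aligned}
&\xi_{v,i(v)}\otimes\xi_{v,o(v)} &&\text{for }A_v,\\
&\xi_{u,i(u)}\otimes\xi_{u',i(u')}\otimes\xi_{v,o(v)} &&\text{for }B_v,\text{ if }v\text{ has children }u,u',\\
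&e_{x_v}\otimes\xi_{v,o(v)} &&\text{for }B_v,\text{ if }v\text{ is a leaf}.
\end{aligned}
\end{equation}
At the root the factor $\xi_{v,o(v)}$ is absent. The stochastic maps do not depend on the run and do not increase the $\ell^1$ norm.

\emph{Step 3: averaging over runs.} In a uniformly chosen run, the leaves that appear in any one tensor of \eqref{eq:terms} are independent and uniform in their subtrees. Averaging over runs thus replaces $\xi_{v,i(v)}$ and $\xi_{v,o(v)}$ by
\[
\bar\xi_v=\avg_{i\text{ below }v}\xi_{v,i},\qquad \bar\eta_v=\avg_{i\text{ below }v'}\xi_{v,i},
\]
where $v'$ is the sibling of $v$.

If $K$ is invertible and $X$ has full row rank, then $(KX)^\dagger=X^\dagger K^{-1}$. So, for a node $v$ with children $u,u'$,
\[
\bar\xi_v=\tfrac12\big(K_u^{-T}\bar\xi_u+K_{u'}^{-T}\bar\xi_{u'}\big).
\]
The two summands are independent given $h_v$, and each has conditional mean $e_{h_v}$ by \eqref{eq:unbiased}. Let $s_j$ be the maximum of $\E\|\bar\xi_v\|_F^2$ over nodes of height $j$. Then
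\[
s_0\le\gamma^{-2},\qquad s_{j+1}\le\frac{s_j}{2\gamma^2}+\frac12,
\]
and hence $s_j\le C\kappa^{-2j}$. Similarly, $\bar\eta_v=(K_v^TK_{v'})^{-T}\bar\xi_{v'}$ gives $\E\|\bar\eta_v\|_F^2\le C\kappa^{-2j}$ at height $j$.

The factors of each averaged tensor are independent given $h_v$. Since $h_v$ is uniform, conditioning on it increases a second moment by a factor of at most $r$. So each averaged tensor at height $j$ has second moment at most $C\kappa^{-6j}$. It has a bounded number of entries, so its Gaussian limit has expected $\ell^1$ norm at most $C\kappa^{-3j}$. As $2\kappa^3<1$,
\[
\cE(p)\le C\sum_{j=0}^L2^{L-j}\kappa^{-3j}\le C\kappa^{-3L}.
\]

For a single run, each factor in \eqref{eq:terms} at height $j$ has norm at most $C\gamma^{-j}$. The same sum, with $\gamma$ in place of $\kappa$, gives $\cE(p)\le C\gamma^{-3L}$.
\end{proof}

\end{document}
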